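\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{\bf Communication Rounds in Non-Convex Federated Learning with Bounded Heterogeneity: Unconditional Bounds and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-convex Federated Learning (FL), $K$ workers can reach $\|\nabla f\|^2\le\epsilon$ in $\cO(T)$ communication rounds, where $T=L\Delta/\epsilon$, $L$ is the smoothness constant and $\Delta$ is the initial gap. We ask whether this is optimal when the local gradients differ by at most $\zeta$. Existing lower bounds restrict what the workers may compute, and they match $T$ only when $\zeta^2\gtrsim L\Delta$. We prove a lower bound for \emph{arbitrary protocols}, in which the workers know their entire local objectives, have unlimited computing power, and send any messages of polynomial length. Once $\zeta^2/\epsilon$ exceeds an absolute constant, the optimal number of rounds is $\Theta(T)\exp(-\Theta(\sqrt{\epsilon\log T}/\zeta))$. For algorithms with a dimension-free sample complexity, we locate an exact threshold: $\Omega(T)$ rounds are necessary as soon as $(1-1/K)\zeta$ exceeds $\sqrt\epsilon$ by any fixed factor, which is the point where one worker can no longer solve the problem alone. Finally, in a range of $\zeta$ just above this threshold, three or more unrestricted workers need only $\cO(\sqrt T)$ rounds. In that range, no sample-efficient algorithm comes close to the optimal communication complexity.
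\end{abstract}

\section{Introduction}
In Federated Learning (FL), $K\ge2$ worker nodes (WNs) exchange messages with a server node (SN) in order to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x):=\frac1K\sum_{k=1}^K f^{(k)}(x)\Big\},
\end{equation}
where the smooth, non-convex function $f^{(k)}$ is available only at WN $k$. The target is a point with $\|\nabla f(x)\|^2\le\epsilon$. Data heterogeneity is commonly measured by a uniform bound $\|\nabla f^{(k)}-\nabla f^{(l)}\|\le\zeta$.

Khanduri et al.\ \cite{stem} showed that their algorithm \textsf{STEM} solves this problem with $\tilde\cO(\epsilon^{-3/2})$ samples and $\tilde\cO(\epsilon^{-1})$ rounds. They expected the second bound to be optimal, and left open the precise communication lower bound under bounded heterogeneity \cite[Remark 1]{stem}. Earlier, Zhang et al.\ \cite{fedpd} had asked whether a finite $\zeta$ can reduce communication.

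The known lower bounds leave two possibilities open. First, their hard instances have $\zeta^2$ of order $L\Delta$. For mildly heterogeneous data they give only $\zeta^2/\epsilon$ rounds, which can be arbitrarily smaller than the $T=L\Delta/\epsilon$ rounds of gradient descent. Second, they rely on a WN being forbidden to use directions that it has not yet seen in a gradient. A WN that owns its data is under no such restriction. We address both possibilities.

\medskip\noindent{\bf Contributions.}

{\bf 1)} We determine the round complexity of \eqref{eq:problem} over all protocols, up to absolute constants in the prefactor and the exponent. For $\zeta^2\ge C\epsilon$, it is
\[
\Theta(T)\cdot\exp\Big(-\Theta\Big(\frac{\sqrt{\epsilon\log T}}{\zeta}\Big)\Big).
\]
The lower bound is information-theoretic and limits only the length of the messages. It shows that $T^{1-o(1)}$ rounds are needed even if $\zeta^2=C\epsilon$, where the previous bound is a constant.

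{\bf 2)} We find the exact heterogeneity level at which sample-efficient algorithms, such as \textsf{STEM}, must start to communicate. Below $(1-1/K)\zeta=\sqrt\epsilon$, local training at one WN suffices. Above it, $\Omega(T)$ rounds are necessary, whatever the minibatch sizes, local steps, update directions and message lengths.

{\bf 3)} We show that for $K\ge3$, unrestricted WNs can go past this threshold with only $\cO(\sqrt T)$ rounds. The errors of their local models partly cancel when their proposals are compared. Together with 2), this gives a polynomial separation between the two classes of algorithms.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Algorithms & Work & Heterogeneity & Rounds\\
\midrule
Linear span & \cite{fedpd} & not controlled & $\Omega(1/\epsilon)$\\
Zero-respecting & \cite{patel} & $\zeta$ & $\Omega(\min\{\zeta^2/\epsilon,T\})$\\
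\midrule
All protocols & Theorem \ref{thm:main} & $\zeta^2\ge C\epsilon$ & $\Theta(T)\,e^{-\Theta(\sqrt{\epsilon\log T}/\zeta)}$\\
Sample-efficient & Theorem \ref{thm:oracle} & $\zeta\ge(1+\delta)\frac{K}{K-1}\sqrt\epsilon$ & $\Theta_\delta(T)$\\
All protocols & Theorem \ref{thm:sqrt} & $\zeta\le(1-\delta)\sqrt{\frac{2K}{K-1}}\sqrt\epsilon$ & $\cO(\sqrt T/\delta)$\\
\bottomrule
\end{tabular}
\caption{\small Bounds on the number of rounds needed to reach $\|\nabla f\|^2\le\epsilon$, with $T=L\Delta/\epsilon$.}
\end{table}

\medskip\noindent{\bf Related Works.}
The closest result is due to Patel et al.\ \cite{patel}; see also \cite{thesis}. They prove that distributed zero-respecting algorithms need $\Omega(\min\{\zeta^2,L\Delta\}/\epsilon)$ rounds, and they also treat Hessian similarity. Their bound and that of \cite{fedpd} use chain functions in the style of Carmon et al.\ \cite{carmon}. The gradient norm of such a chain grows as the square root of its length, which is why a small $\zeta$ permits only a short chain. A similar growth appears in Kornowski's recent lower bound for Lipschitz functions \cite{kornowski}. The sample lower bound $\Omega(\epsilon^{-3/2})$ is due to Arjevani et al.\ \cite{arjevani}.

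For convex problems, Arjevani and Shamir \cite{as} proved multi-round lower bounds under a structural assumption and a one-round bound without it. They asked for multi-round bounds free of such assumptions. Unconditional bounds on the total number of bits are known for minimization \cite{tl,ak} and for discrete local search \cite{bdn}. These do not determine the number of rounds needed to find a stationary point.

Our proofs borrow several tools. The product form of a chain link comes from \cite{carmon}, gates that single out one link come from \cite{arjevani}, and hiding directions from parallel queries is as in \cite{graph}. We also use pointer chasing and round elimination \cite{nw,mnsw}, and Lasry--Lions smoothing \cite{ll}. The variance argument behind Algorithm \ref{alg:move} is related to Drucker's prediction scheme \cite{drucker}. The constant in Theorem \ref{thm:sqrt} comes from the computation that underlies Jung's theorem. The main new ingredients are a long chain with bounded gradients and an embedding of pointer chasing into it that creates no spurious stationary points.

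\medskip\noindent{\bf Notations.}
Norms are Euclidean, $\mathbb B(x,r)$ is a closed ball, $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $c,C$ and the constants in $\cO(\cdot)$ are positive and absolute.

\section{Preliminaries}
\begin{assump}[Smoothness and initial gap]\label{as:smooth}
Each $f^{(k)}$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.
\end{assump}
\begin{assump}[Bounded heterogeneity]\label{as:het}
$\|\nabla f^{(k)}(x)-\nabla f^{(l)}(x)\|\le\zeta$ for all $x$ and all $k,l\in[K]$.
\end{assump}
These are the assumptions of \cite{stem} with noiseless gradients. Our lower bounds therefore apply to the stochastic setting of \cite{stem} at every noise level. Our upper bounds concern the noiseless setting. We assume $T=L\Delta/\epsilon\ge1$ throughout.

\begin{defn}[Rounds and success]
In one round, every WN sends a message to the SN, and the SN then replies to every WN. The SN has no input, and all nodes share random bits. After $R$ rounds the SN outputs $\hat x$. The algorithm \emph{succeeds} if $\E\|\nabla f(\hat x)\|^2\le\epsilon$ on every instance satisfying Assumptions \ref{as:smooth} and \ref{as:het}.
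\end{defn}
\begin{defn}[$B$-bit protocol]
Each message of WN $k$ consists of $B$ bits. It is an arbitrary function of the whole objective $f^{(k)}$, the earlier replies and the random bits. The replies are unrestricted.
\end{defn}
\begin{defn}[$Q$-sample algorithm]
WN $k$ accesses $f^{(k)}$ through the oracle $x\mapsto(f^{(k)}(x),\nabla f^{(k)}(x))$. The WNs make at most $Q$ calls in total, at arbitrary adaptively chosen points. All messages are unrestricted.
\end{defn}
We call an algorithm \emph{sample-efficient} if $Q$ does not depend on $d$. FedAvg and \textsf{STEM} are examples.

\section{The algorithms and the round complexity}
We first describe the protocol that attains our main lower bound. Algorithm \ref{alg:move} is written in units where $L=1$ and $\epsilon=4$. The call $\textsc{Move}(i,x)$ imitates $2^i$ steps of normalized gradient descent. It returns an average direction $w$, a certified rate of decrease $s$, and a measure $u$ of the communication it used.

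After the first half of a move, WN 1 proposes a second half close to a repetition of the first. If the proposal decreases $f$ enough, the second half costs only two rounds. Otherwise it is computed recursively. The tolerance is proportional to $u$, so an expensive first half makes acceptance easier.

\begin{algorithm}[t]
\caption{Recursive extrapolation (in units where $L=1$, $\epsilon=4$)}\label{alg:move}
\begin{algorithmic}[1]
\State Set $\kappa=2\zeta/\sqrt\epsilon$, $n=\lceil\log_2(16T)\rceil$ and $\gamma=1/(48\kappa\sqrt n)$. Call \Call{Move}{$n,0$}.
\Procedure{Move}{$i,x$}
\If{$i=0$}
\State Collect $g$ with $\|g-\nabla f(x)\|\le1/4$. If $\|g\|\le7/4$, halt and output $x$.
\State \Return $(-g/\|g\|,\ 1,\ 1/96)$
\EndIf
\State $\ell=2^{i-1}$;\quad $(w,s,u)=$ \Call{Move}{$i-1,x$};\quad $y=x+\ell w$
\State WN 1 sends a point $z$ that minimizes $f^{(1)}$ on $\mathbb B(y+\ell w,\ell u/\kappa)$ up to error $\ell u$.
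\State Collect $D$ with $|D-(f(y)-f(z))|\le\ell u/2$.
\State {\bf if} $D\ge\ell(s-9u/2)$ {\bf then} $(w',s',u')=((z-y)/\ell,\ s-5u,\ 0)$ \Comment{accept}
\State {\bf else} $(w',s',u')=$ \Call{Move}{$i-1,y$} \Comment{reject}
\State \Return $\frac12\big(w+w',\ s+s',\ (1+\gamma)u+u'\big)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Main results: arbitrary protocols}
\begin{theorem}\label{thm:main}
There are absolute constants $c,C$ such that the following hold for all $K\ge2$, $T\ge C$ and $\zeta^2\ge C\epsilon$.
\begin{enumerate}[label=(\roman*),leftmargin=0.8cm]
\item {\bf Lower bound.} For every $B\ge1$ and $d\ge CT^2\log(KBT)$, every successful $B$-bit protocol has
\[
R\ \ge\ c\,T\exp\big(-C\sqrt{\epsilon\log T}/\zeta\big).
\]
This holds even if $\|\nabla f^{(k)}(x)\|\le\zeta/2$ for all $x$ and $k$.
\item {\bf Upper bound.} In every dimension, Algorithm \ref{alg:move} is a successful deterministic protocol with $B=\cO(d\log(dT\zeta^2/\epsilon))$ and
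\[
R\ \le\ C\,T\exp\big(-c\sqrt{\epsilon\log T}/\zeta\big).
\]
\end{enumerate}
\end{theorem}
The two parts are proved in Appendices \ref{app:lower} and \ref{app:upper}.

\begin{rem}[Optimality of $1/\epsilon$ rounds]
In the range of Theorem \ref{thm:main}, the optimal number of rounds is $\Theta(T)$ if and only if $\zeta^2=\Omega(\epsilon\log T)$. For fixed $L,\Delta,\zeta>0$ and small $\epsilon$, it is $\Theta(L\Delta/\epsilon)$ with constants \emph{independent of $\zeta$}. This confirms the expectation of \cite{stem}. Since $B$ may be as large as $\exp(cd/T^2)/(KT)$, it does not help to send Hessians or other local models of polynomial size.
\end{rem}
\begin{rem}[Other similarity conditions]
The hard instances satisfy $\|\nabla f^{(k)}\|^2\le\frac{\zeta^2}{4\epsilon}\|\nabla f\|^2$ wherever $\|\nabla f\|^2>\epsilon$. So $T^{1-o(1)}$ rounds are also necessary under the relative dissimilarity condition of FedProx \cite{fedprox}, with a sufficiently large constant parameter. If the differences $f^{(k)}-f^{(l)}$ are also required to be $L'$-smooth for some $L'\le2L$, part (i) applies with $L'/2$ in place of $L$.
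\end{rem}

\subsection{Special cases: heterogeneity near the target accuracy}
Assumption \ref{as:het} gives $\|\nabla f^{(1)}-\nabla f\|\le(1-1/K)\zeta$. Suppose this is less than $\sqrt\epsilon$ and $f^{(1)}$ has initial gap at most $\Delta$. Then gradient descent at WN 1 solves the problem with a dimension-free number of oracle calls and a single message. For sample-efficient algorithms, this condition is the exact boundary.

\begin{theorem}[Sharp threshold]\label{thm:oracle}
Let $K\ge2$, $\delta\in(0,1)$ and $(1-1/K)\zeta\ge(1+\delta)\sqrt\epsilon$. For every $Q\ge1$ and $d\ge C\delta^{-2}T\log(2QT/\delta)$, every successful $Q$-sample algorithm has $R\ge c\,\delta^7T-1$. This holds even if every $f^{(k)}$ has initial gap at most $\Delta$.
\end{theorem}

Distributed gradient descent matches this bound for fixed $\delta$. Protocols can do much better. The next result lets every WN minimize its own objective on a large ball and keeps the best proposal. When no proposal helps, gradient descent is guaranteed to finish quickly.

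\begin{theorem}[Square-root speedup]\label{thm:sqrt}
Let $\delta\in(0,1)$ and $\sqrt{(K-1)/(2K)}\,\zeta\le(1-\delta)\sqrt\epsilon$. In every dimension, there is a successful deterministic protocol with $R=\cO(\sqrt T/\delta)$ and $B=\cO((d+K)\log(2dT/\delta))$.
\end{theorem}

\begin{cor}[Samples versus rounds]
Fix $K\ge3$ and a ratio $\zeta/\sqrt\epsilon$ strictly between $\frac K{K-1}$ and $\sqrt{\frac{2K}{K-1}}$. Then $\cO(\sqrt T)$ rounds suffice, but every sample-efficient algorithm needs $\Omega(T)$ rounds. The constants depend on the two fixed quantities.
\end{cor}

\begin{rem}[Local computation]
Both of our protocols minimize a non-convex local function globally over a ball, so neither is computationally efficient. Theorem \ref{thm:oracle} shows that this cost cannot be avoided. Above the threshold, $o(T)$ rounds require $\exp(\Omega_\delta(d/T))$ oracle calls in high dimension.
\end{rem}

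\section{Conclusion}
Once $\zeta^2\ge C\epsilon$, bounded heterogeneity saves only a factor $\exp(\Theta(\sqrt{\epsilon\log T}/\zeta))$ in communication, however the WNs compute and encode their messages. For sample-efficient algorithms, it saves only a constant factor as soon as a single WN is insufficient. We have not determined the complexity of arbitrary protocols when $\zeta^2/\epsilon$ lies between $(K/(K-1))^2$ and the constant $C$. In particular, we do not know whether $\sqrt T$ is optimal in Theorem \ref{thm:sqrt}, or at which ratio polynomial savings end.

\appendix
\section*{Appendix}
Appendix \ref{app:lower} proves the lower bound for protocols. Appendix \ref{app:upper} analyzes the two protocols, and Appendix \ref{app:oracle} proves the sharp threshold. Appendix \ref{app:useful} contains the pointer chasing lemma. We repeatedly use the rescaling
\begin{equation}\label{eq:scale}
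F\ \mapsto\ \alpha\ell\,F(\cdot/\ell),
\end{equation}
which multiplies gradients by $\alpha$, smoothness constants by $\alpha/\ell$ and gaps by $\alpha\ell$.

\section{Proof of the Lower Bound for Arbitrary Protocols}\label{app:lower}
We first build a potential $G$ with bounded gradient that is nearly stationary only at a \emph{cliff}: a large block followed by a small tail. We then use the players' inputs to push the block after the cliff in a secret direction. Every nearly stationary point of the resulting function reveals the answer to a pointer chasing problem.

\subsection{A potential with bounded gradient}
Let $y=(y_1,\dots,y_N)$ consist of $N$ Euclidean blocks. Its tail norms are
\[
\tau_i(y)=\Big(\sum_{k>i}\|y_k\|^2\Big)^{1/2},\qquad 0\le i\le N.
\]
For $w\in\R^N$, write $w\circ y=(w_1y_1,\dots,w_Ny_N)$. Given $\kappa\ge1$ and $T_0\ge1$, set
\begin{equation}\label{eq:S}
\Lambda=\sqrt{1+2\log(2T_0)},\qquad S=300\,e^{\Lambda/\kappa},\qquad N=\lfloor T_0/S\rfloor,
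\end{equation}
and assume $N\ge1$. Let $H$ be the Huber function with $H(0)=0$ and $H'(t)=\min\{t,100\kappa\}$ for $t\ge0$.

\begin{lem}[Potential]\label{lem:G}
There is a $2$-smooth, $100\kappa$-Lipschitz function $G$ with values in $[0,T_0]$ such that, at every $y$:
\begin{enumerate}[label=(\roman*),leftmargin=0.8cm]
\item $\nabla G(y)=w\circ y$ for some $0\le w_1\le\dots\le w_N\le2$.
\item If $\|\nabla G(y)\|\le1/4$, there is $J\in\{0,\dots,N\}$ with $\tau_J(y)\le1$, and either $J=0$ or $\|y_J\|\ge10$.
\end{enumerate}
\end{lem}

For $\pi=(\pi_0,\dots,\pi_{N-1})\ge0$, put $\chi_j=\sum_{i<j}\pi_i$ and define
\begin{align}
\cL(\pi,z)&=\sum_{j=1}^NSe^{-\chi_j}+\sum_{i=0}^{N-1}\pi_i\big(1+\kappa\tau_i(z)\big),\notag\\
G_1(y)&=\min_{\pi\ge0,\,z}\ \cL(\pi,z)+H(\|y-z\|).\label{eq:G1}
\end{align}
By coercivity, the minimizers form a non-empty compact set that is locally bounded in $y$. The choice $\pi=0$, $z=y$ shows $0\le G_1\le NS\le T_0$. We will obtain $G$ by smoothing $G_1$.

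To a minimizer $(\pi,z)$ we attach the gradient of the Huber term,
\[
p=(y-z)/\mu,\qquad\mu=\max\{1,\|y-z\|/(100\kappa)\}.
\]
Let $\mathcal P(y)$ be the convex hull of these vectors. If $\tau_{k-1}(z)>0$, the objective is differentiable in $z_k$, and optimality gives
\begin{equation}\label{eq:kkt}
p_k=\omega_kz_k,\qquad\omega_k=\kappa\sum_{i<k}\frac{\pi_i}{\tau_i(z)}.
\end{equation}
Put $\alpha_k=\mu\omega_k/(1+\mu\omega_k)$ in this case, and $\alpha_k=1$ if $\tau_{k-1}(z)=0$. Then
\begin{equation}\label{eq:alpha}
y-z=\alpha\circ y,\qquad p=\mu^{-1}\alpha\circ y,\qquad0\le\alpha_1\le\dots\le\alpha_N\le1.
\end{equation}

The main difficulty is that different minimizers could have large vectors $p$ with a small average. The next two lemmas rule this out.

\begin{lem}[Comparison]\label{lem:compare}
Let $\pi$ minimize $\cL(\cdot,z)$, and write $\tau_i=\tau_i(z)$. Let $\phi$ be non-decreasing and Lipschitz on $[0,\tau_0]$, with $\phi(0)=0$ and $\phi(\tau_i)\le\tau_i(z^*)$ for all $i$. Then for every $\pi^*\ge0$,
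\[
\cL(\pi^*,z^*)\ge\cL(\pi,z)+\kappa\sum_i\pi_i\big(\phi(\tau_i)-\tau_i\big)-\kappa\int_0^{\tau_0}(\phi'-1)^2.
\]
\end{lem}
\begin{proof}
Let $a_j=Se^{-\chi_j}$, $D_i=\sum_{j>i}a_j$ and $b_i=1+\kappa\tau_i$. Optimality of $\pi$ gives $D_i\le b_i$, with equality if $\pi_i>0$. Define $\varphi(b)=b$ on $[0,1]$ and $\varphi(1+\kappa t)=1+\kappa\phi(t)$. Write
\[
a_j^*=\varphi(D_{j-1})-\varphi(D_j)=(1+\eta_j)a_j\ge0.
\]
Since $1+\kappa\tau_i(z^*)\ge\varphi(b_i)\ge\varphi(D_i)=\sum_{j>i}a_j^*$, we have
\[
\cL(\pi^*,z^*)\ge\sum_j\big(Se^{-\chi_j^*}+\chi_j^*a_j^*\big).
\]
For real $t$ and $\eta\ge-1$,
\[
e^{-t}+(1+\eta)t\ge(1+\eta)(1-\log(1+\eta))\ge1-\eta^2.
\]
With $t=\chi_j^*-\chi_j$, the $j$-th summand is therefore at least $a_j+\chi_ja_j^*-a_j\eta_j^2$. Moreover, $\sum_j\chi_ja_j^*=\sum_i\pi_i\varphi(D_i)=\sum_i\pi_i\varphi(b_i)$. Finally, $\eta_j$ is the mean of $\varphi'-1$ on $[D_j,D_{j-1}]$. Jensen's inequality gives $\sum_ja_j\eta_j^2\le\int_0^{b_0}(\varphi'-1)^2=\kappa\int_0^{\tau_0}(\phi'-1)^2$.
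\end{proof}

\begin{lem}[A distant minimizer forces a large gradient]\label{lem:far}
If some minimizer in \eqref{eq:G1} has $\|y-z\|\ge100\kappa$, then every vector in $\mathcal P(y)$ has norm greater than $1/4$.
\end{lem}
\begin{proof}
Choose a minimizer $(\pi^*,z^*)$ for which $r=\|y-z^*\|$ is largest. Define $\tilde y_k=\min\{1,9r/\tau_{k-1}(y)\}^2\,y_k$. Since $\|y_k\|^2=\int_{\tau_k(y)}^{\tau_{k-1}(y)}2t\,dt$,
\[
\|\tilde y\|^2\le\int_0^\infty\min\{1,9r/t\}^4\,2t\,dt=162r^2.
\]
Hence $e=y-z^*+\tilde y$ has norm at most $14r$. It suffices to show that $\ip{p,e}\ge10\kappa r$ for every minimizer $(\pi,z)$.

Write $\tau_i=\tau_i(z)$. If $z_k\ne0$, then \eqref{eq:alpha} gives $z_k^*=(1+g_k)z_k$, where $g_k=(\alpha_k-\alpha_k^*)/(1-\alpha_k)\ge-1$. For $t\in(\tau_k,\tau_{k-1}]$, set $g(t)=g_k$ if $t>8r$ and $g(t)=-1$ otherwise. Monotonicity in \eqref{eq:alpha} gives $\alpha_k,\alpha_k^*\le r/\tau_{k-1}(y)\le r/t$. Thus $|g(t)|\le2r/t$ for $t>8r$. Define
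\[
\phi(t)=t+\frac1t\int_0^t2s\,g(s)\,ds.
\]
This function vanishes on $[0,8r]$. For $t>8r$,
\[
-12r\le\phi(t)-t\le4r,\qquad\phi'(t)=1+2g(t)-\frac{\phi(t)-t}{t}\quad\text{a.e.}
\]
So $\phi'\ge0$ and $|\phi'-1|\le16r/t$ there, which gives $\int(\phi'-1)^2\le8r+32r=40r$. If $\tau_i>0$, then $\phi(\tau_i)\le\tau_i^{-1}\sum_{k>i}\ip{z_k,z_k^*}\le\tau_i(z^*)$. Hence Lemma \ref{lem:compare} applies.

For $z_k\ne0$, let $\theta_k$ be the fraction of $\int_{\tau_k}^{\tau_{k-1}}2s\,ds$ that comes from $s\le8r$. For $z_k=0$, let $\theta_k=1$. Whenever $y_k\neq0$,
\[
\theta_k\le\min\{1,8r/\tau_{k-1}\}^2\le\min\{1,9r/\tau_{k-1}(y)\}^2,
\]
where the second step uses $\tau_{k-1}\ge\tau_{k-1}(y)-r$. By \eqref{eq:kkt},
\begin{align*}
\kappa\sum_i\pi_i(\phi(\tau_i)-\tau_i)&=\sum_{k:\,z_k\ne0}\omega_k\int_{\tau_k}^{\tau_{k-1}}2s\,g(s)\,ds\\
&=\sum_k\ip{p_k,(1-\theta_k)z_k^*-z_k}\ \ge\ \ip{p,z^*-z}-\ip{p,\tilde y}.
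\end{align*}
The last step holds because $p_k$ and $z_k^*$ are multiples of $y_k$ with coefficients in $[0,1]$. Both pairs attain the minimum in \eqref{eq:G1}, so
\[
H(\|y-z\|)-H(r)=\cL(\pi^*,z^*)-\cL(\pi,z)\ge\ip{p,y-z}-\ip{p,e}-40\kappa r.
\]
Convexity gives $H(\|y-z\|)\le\ip{p,y-z}$, and $r\ge100\kappa$ gives $H(r)\ge50\kappa r$. Thus $\ip{p,e}\ge10\kappa r$.
\end{proof}

\begin{lem}[A small gradient forces a cliff]\label{lem:cliff}
Suppose $\mathcal P(y)$ contains a vector of norm at most $1/4$. Let $J$ be the least index with $\tau_J(y)\le1$. Then $J=0$ or $\|y_J\|\ge11$.
\end{lem}
\begin{proof}
Assume $J\ge1$, and write $\bar\tau_i=\tau_i(y)$. By Lemma \ref{lem:far}, every minimizer lies in the quadratic range of $H$, so $\mu=1$. Define two test vectors by
\[
e_k=\frac{y_k}{\bar\tau_{J-1}}\mathbf 1\{k\ge J\},\qquad e_k'=\frac{y_k}{\max\{1,\bar\tau_{k-1}\}}\mathbf 1\{\bar\tau_{k-1}\le2T_0\}.
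\]
Then $\|e\|=1$ and $\|e'\|^2\le\int_0^{2T_0}2t\max\{1,t\}^{-2}dt=\Lambda^2$. Hence some minimizer has $\ip{p,e}+\ip{p,e'}/\Lambda\le1/2$. Both terms are non-negative. Fix this minimizer.

The first term gives $\alpha_J\le\alpha_J\bar\tau_{J-1}\le1/2$. So $\omega_k\le1$ and $\alpha_k\ge\omega_k/2$ for $k\le J$. Since $\tau_i(z)\le\bar\tau_i$, it follows that
\[
\alpha_k\ge\frac\kappa2\sum_{i<\min\{k,J\}}\frac{\pi_i}{\bar\tau_i}\qquad\text{for all }k.
\]
If $i<J$ and $\bar\tau_i\le2T_0$, then $\sum_{k>i}\ip{y_k,e_k'}\ge\bar\tau_i$. As $\ip{p,e'}\le\Lambda/2$, the sum of $\pi_i$ over these indices is at most $\Lambda/\kappa$.

Next, $G_1\le T_0$ gives $\sum_i\pi_i\tau_i(z)\le T_0$ and $\|y-z\|\le\sqrt{2T_0}\le T_0$. Indices with $\bar\tau_i>2T_0$ therefore have $\tau_i(z)\ge T_0$, and their $\pi_i$ sum to at most $1$. Thus $\chi_J\le1+\Lambda/\kappa$, and \eqref{eq:S} yields $Se^{-\chi_J}\ge110$.

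Now set the blocks $z_J,\dots,z_N$ to zero and increase $\pi_{J-1}$ by $1$. The first sum in $\cL$ falls by at least $110(1-\exp(-1))>69$. The second sum grows by at most $1$, and the Huber term grows by at most $\bar\tau_{J-1}^2/2$. Minimality forces $\bar\tau_{J-1}^2\ge136$, so $\|y_J\|^2\ge135$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:G}]
Define $G(y)=\max_{y'}\{G_1(y')-\|y'-y\|^2\}$, which takes values in $[0,T_0]$. The function $G+\|\cdot\|^2$ is convex. Since $G_1$ is a minimum of $1$-smooth functions, $G_1-\frac12\|\cdot\|^2$ is concave. Hence
\[
G(y)-\|y\|^2=\max_{y'}\Big\{G_1(y')-\tfrac12\|y'\|^2-\tfrac12\|y'-2y\|^2\Big\}
\]
is concave, and $G$ is $2$-smooth.

Its gradient is $\nabla G(y)=2(y'-y)$, where $y'$ is the maximizer. By Danskin's theorem, the derivative of $G_1$ at $y'$ in direction $e$ is $\min_{p\in\mathcal P(y')}\ip{p,e}$. Optimality of $y'$ and separation then give $\nabla G(y)\in\mathcal P(y')$. In particular, $\|\nabla G\|\le100\kappa$.

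By \eqref{eq:alpha}, $\nabla G(y)=\bar\alpha\circ y'$ with $\bar\alpha$ non-decreasing in $[0,1]$. So $y_k=(1-\bar\alpha_k/2)y_k'$, and (i) holds with $w_k=\bar\alpha_k/(1-\bar\alpha_k/2)$. For (ii), apply Lemma \ref{lem:cliff} at $y'$, and use $\tau_J(y)\le\tau_J(y')$ and $\|y-y'\|\le1/8$.
\end{proof}

\subsection{Embedding pointer chasing}
{\bf The tree.} The nodes are the strings $v\in[n]^j$ of depth $|v|=j\le N$, where $n\geq2$. Each node of depth less than $N$ carries an independent uniform pointer $X_v\in[n]$. Write $v^+=(v,X_v)$. Player $P\in\{0,1\}$ knows the pointers at depths congruent to $P$ modulo $2$. The \emph{true path} is $v_0=\emptyset$, $v_j=v_{j-1}^+$, and the task is to find $v_N$.

A node is \emph{$P$-valid} if the path to it from the root obeys all pointers of $P$ that it leaves through. Only the nodes of the true path are valid for both players.

\medskip\noindent{\bf The cones.} Fix public unit vectors $u_v\in\R^m$ with $|\ip{u_v,u_{v'}}|\le1/100$ for $v\ne v'$. A random choice shows that $m=\cO(N\log n)$ suffices. Put
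\[
\psi_v(\xi)=(5\ip{u_v,\xi}-4\|\xi\|)_+,\qquad\rho_v(\xi)=\tfrac12\big(\|\xi\|^2-\psi_v(\xi)^2\big)\ge0.
\]
The \emph{cones} $\{\psi_v>0\}$ are disjoint, because $\|u_v+u_{v'}\|<8/5$. In the cone of $v$, write $\xi=\|\xi\|(\mathsf c\,u_v+\mathsf s\,e)$, where $e\perp u_v$ is a unit vector, $\mathsf c>4/5$ and $\mathsf s\ge0$. Differentiation gives
\[
\nabla\psi_v=(5-4\mathsf c)u_v-4\mathsf s\,e,\qquad\nabla\rho_v=\|\xi\|\big(20(1-\mathsf c)^2u_v+(20\mathsf c-15)\mathsf s\,e\big).
\]
For $\mathsf c\in[4/5,1]$, we have $20(1-\mathsf c)^2\le\frac43\mathsf s$ and $2\rho_v\le5\mathsf s^2\|\xi\|^2$. Consequently,
\begin{gather}
\|\nabla\psi_v\|\le3,\quad\|\nabla\rho_v\|\le4\|\xi\|,\quad\ip{\nabla\rho_v,u_v}\ge0,\quad\ip{\nabla\rho_v,\xi}=2\rho_v,\quad\|\nabla\rho_v\|^2\ge\tfrac25\rho_v,\label{eq:cone1}\\
\ip{\nabla\psi_v,u_v-2e}\ge0,\qquad\ip{\nabla\rho_v,u_v-2e}\le-\tfrac23\mathsf s\|\xi\|.\label{eq:cone2}
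\end{gather}

\noindent{\bf The local functions.} Let $x=(x_1,\dots,x_N)\in(\R^m)^N$. Fix a $C^\infty$ non-decreasing function $\Psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\Phi=2+\tanh$. Define the \emph{links}
\[
h_1(x)=\Phi(\ip{u_{v_1},x_1}),\qquad h_j(x)=\sum_{|v|=j-1}\Psi(\psi_v(x_{j-1}))\,\Phi(\ip{u_{v^+},x_j})\quad(2\le j\le N).
\]
At most one summand is non-zero, so $0\le h_j\le3$. The link $h_j$ is known to the player $P\equiv j-1\pmod 2$, whom we call its owner. Let the $j$-th block of $Y_P(x)\in(\R^{m+1})^N$ be $(x_j,h_j(x))$ if $P$ owns $h_j$, and $(x_j,0)$ otherwise. For a large absolute constant $M$, set
\begin{align*}
V_P(x)&=\frac12\sum_{j=1}^N\Big(\|x_j\|^2-\sum_{|v|=j,\ v\ P\text{-valid}}\psi_v(x_j)^2\Big),\\
F_P(x)&=-G(Y_P(x))+M\,H\big(\sqrt{2V_P(x)}\big),\qquad F=F_0+F_1.
\end{align*}
The whole function $F_P$ is determined by the input of player $P$.

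\begin{lem}[Regularity]\label{lem:reg}
Each $F_P$ is $\cO(M)$-smooth and $\cO(M\kappa)$-Lipschitz, and $F(0)-\inf F\le2T_0$. There is an absolute constant $c_1$, independent of $M$, with $\|\nabla h_j\|\le c_1$ and $\|\nabla(G\circ Y_P)\|\le c_1\kappa$.
\end{lem}
\begin{proof}
In the cone of $v$, we have $\psi_v\le\|\xi\|$ and $\|\nabla^2\psi_v\|\le4/\|\xi\|$. So the first two derivatives of $h_j$ are $\cO(1)$. Each link involves two consecutive blocks, so $Y_P$ is $\cO(1)$-Lipschitz. By Lemma \ref{lem:G}(i), the derivative of $G$ in the coordinate holding $h_j$ is $w_jh_j\in[0,6]$. Any combination of the $\nabla^2h_j$ with such coefficients is block tridiagonal and has norm $\cO(1)$. Hence $G\circ Y_P$ is $\cO(1)$-smooth and $\cO(\kappa)$-Lipschitz.

The function $V_P$ is non-negative and $\cO(1)$-smooth, so $\|\nabla V_P\|^2=\cO(V_P)$. The gradient of $H(\sqrt{2V_P})$ is $\mu_P\nabla V_P$, where $\mu_P=\min\{1,100\kappa/\sqrt{2V_P}\}$. Its norm is $\cO(\kappa)$. Almost everywhere, its derivative has norm at most $\|\nabla^2V_P\|+\|\nabla V_P\|^2/(2V_P)=\cO(1)$. The gap bound follows from $V_P(0)=0$ and $0\le G\le T_0$.
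\end{proof}

\begin{lem}[Stationary points reveal the leaf]\label{lem:decode}
There are absolute constants $M$ and $\delta_0\in(0,1)$ such that $\|\nabla F(x)\|\le\delta_0$ implies that $x_N$ lies in the cone of $v_N$.
\end{lem}
\begin{proof}
Let $w^P$ be the weights of Lemma \ref{lem:G}(i) at $Y_P(x)$. Put $W_j=w_j^0+w_j^1\le4$, and $\lambda_j=w_j^Ph_j\le6$ for the owner $P$ of $h_j$. Writing $\nabla_j$ for the gradient in block $j$, we have
\begin{equation}\label{eq:block}
\nabla_jF=M(\mu_0\nabla_jV_0+\mu_1\nabla_jV_1)-W_jx_j-\lambda_j\nabla_jh_j-\lambda_{j+1}\nabla_jh_{j+1},
\end{equation}
where the last term is absent for $j=N$. The vector $\nabla_jV_P$ equals $\nabla\rho_v(x_j)$ if $x_j$ lies in the cone of a $P$-valid node $v$ of depth $j$. Otherwise it equals $x_j$.

\emph{Step 1: $\mu_0=\mu_1=1$.} By \eqref{eq:cone1}, $\ip{\nabla V_0,\nabla V_1}\ge0$ and $\|\nabla V_P\|^2\ge\frac25V_P$. If some $\mu_P<1$, then $\|\nabla F\|\ge100M\kappa/\sqrt5-2c_1\kappa$. This exceeds $1$ for large $M$.

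\emph{Step 2: large blocks lie on the true path.} Call $j$ \emph{large} if $\|x_j\|>1$. Outside the cone of $v_j$, at least one $\nabla_jV_P$ equals $x_j$. For a large $j$, taking the inner product of \eqref{eq:block} with $x_j$ therefore gives
\[
M\big(\|x_j\|^2-\psi_{v_j}(x_j)^2\big)\le(5+12c_1)\|x_j\|^2.
\]
For large $M$, we conclude that
\begin{equation}\label{eq:large}
\psi_{v_j}(x_j)\ge\|x_j\|/2\qquad\text{for every large }j.
\end{equation}
So in each link, only the summand belonging to the true path can have a non-zero value or gradient. Hence $\lambda_j\nabla_jh_j=\eta_ju_{v_j}$ with $\eta_j\ge0$. Also, $\lambda_{j+1}\nabla_jh_{j+1}$ is a non-negative multiple of $\nabla\psi_{v_j}(x_j)$ in the cone of $v_j$, and it vanishes elsewhere.

\emph{Step 3: the terms in \eqref{eq:block} do not cancel.} We claim that, for $M\ge11$,
\begin{equation}\label{eq:nocancel}
W_j\|x_j\|+\eta_j\le30\,\|\nabla_jF\|\qquad\text{for all }j.
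\end{equation}
Write $\xi=x_j$, $u=u_{v_j}$, $W=W_j$, $\eta=\eta_j$ and $E=\|\nabla_jF\|$. There are three cases.
\begin{enumerate}[label=(\alph*),leftmargin=0.8cm]
\item \emph{$\xi$ lies in no cone of depth $j$.} Then $\nabla_jF=(2M-W)\xi-\eta u$ and $\ip{u,\xi}\le\frac45\|\xi\|$. So $E^2\ge\frac15\big((2M-W)^2\|\xi\|^2+\eta^2\big)$.
\item \emph{$\xi$ lies in the cone of a node $v\ne v_j$ of depth $j$.} Then $\nabla_jF=(M-W)\xi+Mg-\eta u$ with $g\in\{\xi,\nabla\rho_v(\xi)\}$. By \eqref{eq:cone1}, the inner product with $u_v$ gives $E\ge M\|\xi\|/2-\eta/100$. The triangle inequality gives $E\ge\eta-5M\|\xi\|$. Hence $21E\ge5M\|\xi\|+\frac45\eta$.
\item \emph{$\xi$ lies in the cone of $v_j$.} Both $\nabla_jV_P$ equal $\nabla\rho_{v_j}(\xi)$. By \eqref{eq:cone2},
\[
\sqrt5E\ge-\ip{\nabla_jF,u-2e}\ge\tfrac43M\mathsf s\|\xi\|+W(\mathsf c-2\mathsf s)\|\xi\|+\eta\ge\tfrac45W\|\xi\|+\eta.
\]
\end{enumerate}
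Each case implies \eqref{eq:nocancel}.

\emph{Step 4: the last block is large.} Let $I$ be the last large index, with $I=0$ if there is none. Suppose $I<N$. Let $P$ own $h_{I+1}$, and put $y=Y_P(x)$ and $w=w^P$. Then
\[
\|\nabla G(y)\|^2\le\sum_jw_j^2\|x_j\|^2+\sum_jw_j^2h_j^2.
\]
The first sum is $\cO(\delta_0^2)$ by \eqref{eq:nocancel}. We split the second sum into three parts.
\begin{itemize}[leftmargin=0.6cm]
\item For $j>I+1$, we have $h_j=0$.
\item If $j\le I$ and $h_j\ne0$, then $j-1$ is zero or large. So the map sending $j$ to the first large index $j'\ge j$ is injective on these $j$. Monotonicity of $w$ gives $w_jh_j\le3w_{j'}\|x_{j'}\|$. These terms therefore sum to $\cO(\delta_0^2)$.
\item For $j=I+1$, write $h_j=\Psi_*\Phi(t)$, where $\Psi_*\in[0,1]$ and $t=\ip{u_{v_j},x_j}\in[-1,1]$. Then $\eta_j=w_jh_j\Psi_*\Phi'(t)$ with $\Phi'(t)\ge2/5$. So $w_j^2h_j^2\le6w_jh_j\Psi_*\le15\eta_j=\cO(\delta_0)$.
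\end{itemize}
For small $\delta_0$, we get $\|\nabla G(y)\|\le1/4$. Let $J$ be the index from Lemma \ref{lem:G}(ii). Since $\tau_J(y)\le1$, we have $J\ge I$. If $J\ge1$, then $\|x_J\|\ge10-3=7$, so $J\le I$. Thus $J=I$, and either $I=0$ or, by \eqref{eq:large}, $\psi_{v_I}(x_I)\ge2$. In both cases $\Psi_*=1$, so $h_{I+1}>1$. This contradicts $\tau_I(y)\le1$.

Hence $N$ is large, and \eqref{eq:large} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}
By Lemma \ref{lem:reg}, there is an absolute $c_2\geq1$ such that each $F_P$ is $c_2$-smooth and $c_2\kappa$-Lipschitz. Choose
\[
\alpha=\frac{2\sqrt\epsilon}{\delta_0},\qquad\ell=\frac{3c_2\alpha}L,\qquad\kappa=\frac\zeta{6c_2\alpha}=\Theta\Big(\frac\zeta{\sqrt\epsilon}\Big),\qquad T_0=\frac\Delta{2\alpha\ell}=\Theta(T).
\]
For large $C$, we have $\kappa\ge1$, and $N\ge3$ in \eqref{eq:S}. Put $b=2KB$ and $n=64N^2b$. The construction uses $Nm=\cO(T^2\log(KBT))$ coordinates and ignores any others.

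Split the WNs into two groups of sizes $K_0,K_1\ge K/3$. Give each WN in group $P$ the function $(K/K_P)\,\alpha\ell F_P(x/\ell)$. Then $f(x)=\alpha\ell F(x/\ell)$. By \eqref{eq:scale}, Assumption \ref{as:smooth} holds and $\|\nabla f^{(k)}\|\le\zeta/2$, which implies Assumption \ref{as:het}.

By Markov's inequality, a successful protocol has $\|\nabla F(\hat x/\ell)\|\le\delta_0$ with probability at least $3/4$. On this event, Lemma \ref{lem:decode} recovers $v_N$ from $\hat x$.

Let player $P$ simulate group $P$ and announce all of its messages. Both players can then simulate the SN. The $R$ rounds can be arranged as $R+1$ alternating messages of at most $b$ bits, with player $1$ speaking first: the $i$-th message contains the speaker's messages of rounds $i-1$ and $i$, where these exist. If $R+1<N$, Lemma \ref{lem:pointer} bounds the probability of finding $v_N$ by $1/n+N\sqrt{b/n}<3/4$. Therefore
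\[
R\ge N-1\ge\frac{T_0}{2S}=\frac{T_0}{600}\,e^{-\Lambda/\kappa},
\]
which is the claimed bound.\qed

\section{Proofs of the Upper Bounds}\label{app:upper}
\subsection{Proof of Theorem \ref{thm:main}(ii)}
After rescaling to $L=1$ and $\epsilon=4$, the gap is at most $4T$, and $f-f^{(1)}$ is $\kappa$-Lipschitz with $\kappa\ge1$. Any point at which Algorithm \ref{alg:move} halts has $\|\nabla f\|\le2$.

\begin{lem}[Descent and potential]\label{lem:move}
If $\textsc{Move}(i,x)$ returns $(w,s,u)$ and $i\le n$, then
\[
f(x+2^iw)\le f(x)-2^is,\qquad\Pi:=\|w\|^2+(2-s)^2+48u\le\frac52+\frac i{4n}<3.
\]
\end{lem}
\begin{proof}
For $i=0$, we have $\ip{\nabla f(x),w}\le-3/2$, so $f(x+w)\le f(x)-1$. Also $\Pi=5/2$. For $i\ge1$, both branches ensure $f(y+\ell w')\le f(y)-\ell s'$. This gives the first claim by induction.

For the second claim, use the variables of the algorithm. Put $a=(w,2-s)$ and $a'=(w',2-s')$. Let $\Pi,\Pi'$ be the potentials of the recursive calls and $\Pi^+$ that of the returned triple. By induction, $\|a\|\le\sqrt3$ and $u\le1/16$.

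On acceptance, $\|a'-a\|\le6u$. So $\|(a+a')/2\|^2\le(\|a\|+3u)^2\le\|a\|^2+12u$, and
\[
\Pi^+\le\|a\|^2+12u+24(1+\gamma)u\le\Pi.
\]
On rejection, $f(y)-f(z)<\ell(s-4u)$. If $\|w'-w\|\le u/\kappa$, then $y+\ell w'$ lies in the ball searched by WN 1. The function $f-f^{(1)}$ varies by at most $2\ell u$ on that ball. Hence
\[
f(z)\le f(y+\ell w')+3\ell u\le f(y)-\ell(s'-3u),
\]
which forces $s'<s-u$. Thus rejection always implies $\|a-a'\|\ge u/\kappa$. The parallelogram law gives
\[
\Pi^+\le\frac{\Pi+\Pi'}2+24\gamma u-\frac{u^2}{4\kappa^2}\le\frac{\Pi+\Pi'}2+576\gamma^2\kappa^2=\frac{\Pi+\Pi'}2+\frac1{4n}.\qedhere
\]
\end{proof}

\begin{lem}[Number of calls]\label{lem:calls}
A completed call of level $i\le n$ involves at most $6\cdot2^ie^{-\gamma i/12}$ calls in total.
\end{lem}
\begin{proof}
View the calls as a subtree of the complete binary tree of depth $i$. For a leaf $\sigma$, let $l(\sigma)$ count the first-child edges above it. Let $\mathcal E$ be the set of executed leaves. The recursion for $u$ gives
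\[
\sum_{\sigma\in\mathcal E}(1+\gamma)^{l(\sigma)}=96\cdot2^iu\le6\cdot2^i.
\]
By the Cauchy--Schwarz inequality,
\[
|\mathcal E|^2\le6\cdot2^i\sum_{\text{all }\sigma}(1+\gamma)^{-l(\sigma)}=6\cdot2^i\Big(1+\frac1{1+\gamma}\Big)^i\le6\cdot4^ie^{-\gamma i/3}.
\]
Every executed call has an executed leaf below it. So the number of calls of level $j$ is at most $\min\{|\mathcal E|,2^{i-j}\}\le(2^{i-j}|\mathcal E|)^{1/2}$. Summing over $j$ proves the lemma.
\end{proof}

Lemma \ref{lem:move} gives $s>2-\sqrt3>1/4$. If $\textsc{Move}(n,0)$ returned, $f$ would fall by more than $2^n/4\ge4T$. So the algorithm halts. Its history then consists of $n+1$ unfinished calls and at most one maximal completed call of each level. Each call uses at most two rounds of its own. By Lemma \ref{lem:calls},
\[
R=\cO\big(2^ne^{-\gamma n/12}\big)=\cO\big(Te^{-\sqrt n/(576\kappa)}\big).
\]
All points used lie within distance $\cO(T)$ of the origin, where local gradients have norm $\cO(T+\kappa)$. Also $\ell u\ge1/96$ in every call. So $\cO(d\log(dT\kappa))$ bits suffice for a rounded gradient, a rounded difference of function values, or a point $z$ chosen from a net of the ball.\qed

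\subsection{Proof of Theorem \ref{thm:sqrt}}
\begin{lem}[Best local proposal]\label{lem:jung}
Let $z_k$ minimize $f^{(k)}$ on $\mathbb B(x,r)$ up to error $\eta$. Then
\[
\min_kf(z_k)\le\min_{\mathbb B(x,r)}f+\eta+\sqrt{\tfrac{K-1}{2K}}\,\zeta r.
\]
\end{lem}
\begin{proof}
We have $\frac1K\sum_kf^{(k)}(z_k)\le\min_{\mathbb B(x,r)}f+\eta$. Pairing terms gives
\begin{align*}
\frac1K\sum_k\big(f-f^{(k)}\big)(z_k)&=\frac1{K^2}\sum_{k<l}\Big[(f^{(l)}-f^{(k)})(z_k)-(f^{(l)}-f^{(k)})(z_l)\Big]\\
&\le\frac\zeta{K^2}\sum_{k<l}\|z_k-z_l\|.
\end{align*}
Now use Cauchy--Schwarz and $\sum_{k<l}\|z_k-z_l\|^2\le K\sum_k\|z_k-x\|^2\le K^2r^2$.
\end{proof}

Rescale to $L=\epsilon=1$, so the gap is at most $T$. Define the \emph{walk} from $x$ as follows. In each round, collect a deterministically rounded gradient $g$ with error at most $\delta/8$. Halt if $\|g\|\le1-\delta/8$, and otherwise move by $-\frac\delta2g/\|g\|$. The walk halts only at $\epsilon$-stationary points, and each move lowers $f$ by at least $\frac\delta2(1-\frac\delta2)$.

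Put $m=\lceil\sqrt T/\delta\rceil$ and $r=m\delta/2$. Starting from $x=0$, the protocol repeats these steps.
\begin{enumerate}[leftmargin=0.7cm]
\item Each WN sends a point $z_k$ as in Lemma \ref{lem:jung}, with $\eta=\delta r/8$. The SN broadcasts these points.
\item The SN collects estimates of all differences $f(x)-f(z_k)$, with error at most $\delta r/8$.
\item If some estimate is at least $\delta r/4$, move to that $z_k$. Otherwise, run the walk from $x$ until it halts.
\end{enumerate}
Each move to a $z_k$ lowers $f$ by at least $\delta r/8$, so there are at most $16T/(\delta^2m)$ such moves.

Suppose the walk from the current $x$ would not halt within $m$ rounds. Then $\min_{\mathbb B(x,r)}f\le f(x)-(1-\delta/2)r$. Lemma \ref{lem:jung} gives $f(x)-f(z_k)\ge3\delta r/8$ for some $k$, so the protocol moves instead of starting the walk. Hence the walk, once started, halts within $m$ rounds. The total is $\cO(T/(\delta^2m)+m)=\cO(\sqrt T/\delta)$.

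All points lie within distance $\cO(T/\delta)$ of the origin. Each message of a WN holds one vector or $K$ scalars, which gives the bound on $B$.\qed

\section{Proof of the Sharp Threshold (Theorem \ref{thm:oracle})}\label{app:oracle}
Let $\beta=c_3\delta$ for a small absolute $c_3$. Let $u_1,\dots,u_N$ be independent uniform unit vectors in $\R^m$, with $N$ and $m$ chosen below. Let $H_1(0)=0$ and $H_1'(t)=\min\{t,1\}$. With $\Psi$ as before, define for $x\in(\R^m)^N$
\begin{gather*}
\psi_j(\xi)=(\ip{u_j,\xi}-\beta\|\xi\|)_+,\qquad\phi_j(\xi)=\tfrac12\|\xi\|^2-2H_1(\psi_j(\xi)),\qquad b_j=\Psi(2\psi_j(x_j)),\\
s_j=b_j^2+\sum_{i<j}(1-b_i)^2,\qquad h_j(x)=\big(1-\Psi(8s_j)\big)\,\beta\sin\big(\ip{u_j,x_j}/\beta\big).
\end{gather*}
Each $\phi_j$ is $\cO(1)$-smooth, with $\phi_j(0)=0$ and $\phi_j\ge-2$. The link $h_j$ and its derivatives vanish unless $s_j<1/4$. Since $s_j+s_{j'}\ge1/2$ for $j\ne j'$, at most one link is active at any point. We have $\|\nabla s_j\|=\cO(\sqrt{s_j})$ and $\|\nabla^2s_j\|=\cO(1)$. Hence $\|\nabla h_j\|\le1+\cO(\beta)$ and $\|\nabla^2h_j\|=\cO(1/\beta)$.

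Split the WNs as evenly as possible into $q=\min\{K,\lceil1/\beta\rceil\}$ groups. Each group contains at most a fraction $1/K+\beta$ of them. A WN $k$ in group $i$ receives
\[
F^{(k)}(x)=\beta^{-3}\sum_j\phi_j(x_j)-\sum_{j\not\equiv i\ (\mathrm{mod}\ q)}h_j(x).
\]
These functions are $\cO(\beta^{-3})$-smooth, have gaps $\cO(N\beta^{-3})$, and have heterogeneity at most $1+\cO(\beta)$. Their average is $F=\beta^{-3}\sum_j\phi_j-\sum_j\lambda_jh_j$, with $1-1/K-\beta\le\lambda_j\le1$.

\begin{lem}\label{lem:oracle}
If $\psi_N(x_N)=0$, then $\|\nabla F(x)\|\ge1-1/K-20\beta$.
\end{lem}
\begin{proof}
We may assume $\|\nabla F(x)\|\le1$. Then $\|\nabla\phi_j(x_j)\|\le3\beta^3$ for all $j$. Let $t_j=\ip{u_j,x_j}$ and $g_j=x_j-2\min\{(t_j)_+,1\}u_j$. Differentiation gives $\|\nabla\phi_j(x_j)-g_j\|\le4\beta\|x_j\|$. Each block is of one of two types.
\begin{itemize}[leftmargin=0.6cm]
\item If $t_j>1$, then $g_j=x_j-2u_j$. So $\|x_j-2u_j\|\le10\beta$ and $\psi_j(x_j)>1$, and $b_j=1$ near $x$.
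\item If $t_j\le1$, then $\|g_j\|=\|x_j\|$ and $\ip{g_j,u_j}\le0$. So $\|x_j\|\le4\beta^3$ and $\ip{\nabla\phi_j(x_j),u_j}\le16\beta^4$, and $b_j=0$ near $x$.
\end{itemize}
Block $N$ is of the second type. Let $j$ be the first block of that type. Then $s_j=0$ near $x$, and
\[
-\ip{\nabla_jF,u_j}\ge\lambda_j\cos(4\beta^2)-16\beta\ge1-1/K-20\beta.\qedhere
\]
\end{proof}

Suppose $N\geq1$ and $Rq\le N$. For a WN $k$ in group $i$ and a round $r$, choose $l=l(k,r)\in\{(r-1)q,\dots,rq-1\}$ with $l+1\equiv i\pmod q$. Form $F_l^{(k)}$ from $F^{(k)}$ by deleting $h_j$ and replacing $\phi_j$ with $\frac12\|\cdot\|^2$ for every $j>l$. This function depends only on $u_1,\dots,u_l$. It agrees with $F^{(k)}$ in value and gradient wherever $\psi_j(x_j)=0$ for all $j>l$. Indeed, WN $k$ does not hold $h_{l+1}$, and $b_{l+1}=0$ switches off all later links.

Consider the modified run in which WN $k$ is answered from $F^{(k)}_{l(k,r)}$ in round $r$. By induction, its queries in that round are independent of $(u_j)_{j>l(k,r)}$, and the output is independent of $u_N$. For a fixed $\xi$, the spherical cap bound gives $\Pr[\psi_j(\xi)>0]\le e^{-m\beta^2/2}$. Choose $m=\cO(\beta^{-2}\log(2QN/\beta))$ so that $(Q+1)Ne^{-m\beta^2/2}\le\beta$. Then, with probability at least $1-\beta$, the true and modified runs coincide and $\psi_N(\hat x_N)=0$. By Lemma \ref{lem:oracle}, some choice of the $u_j$ gives
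\[
\E\|\nabla F(\hat x)\|^2\ge(1-\beta)(1-1/K-20\beta)^2.
\]

Apply \eqref{eq:scale} with $\alpha=(1+\delta/2)\sqrt\epsilon/(1-1/K)$ and $\ell=\Theta(\alpha\beta^{-3}/L)$, so that the local functions are $L$-smooth. For small $c_3$, the heterogeneity is at most $\zeta$ and $\E\|\nabla f(\hat x)\|^2>\epsilon$. The gaps are at most $\Delta$ if $N=\lfloor c\beta^6T\rfloor$. So a successful algorithm has $R>N/q\ge c'\delta^7T-1$. If $N=0$, the claimed bound is trivial.\qed

\section{A useful lemma}\label{app:useful}
The following is the standard round elimination argument \cite{mnsw} in its information-theoretic form.

\begin{lem}[Pointer chasing on a tree]\label{lem:pointer}
On the tree of depth $N$, suppose the players alternate $t<N$ messages of $b$ bits. Suppose also that the player who does not own the root speaks first. Then any function of the transcript and the public random bits equals $v_N$ with probability at most $1/n+t\sqrt{b/n}$.
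\end{lem}
\begin{proof}
We use induction on $t$. The case $t=0$ is clear. For $t\ge1$, fix the random bits so that the success probability does not decrease.

Let $U_1,\dots,U_n$ be the first speaker's pointers in the $n$ subtrees of the root, and let $Z$ be the first message. The $U_i$ are independent, so the mutual informations satisfy $\sum_iI(Z;U_i)\le b\log2$. By the inequalities of Pinsker and Jensen, the total variation distance between the law of $(Z,U_i)$ and the product of its marginals is at most $\sqrt{b/n}$ on average over $i$.

Given an instance of depth $N-1$, the players publicly draw a uniform $i\in[n]$ and an independent copy of $Z$. They use $i$ as the root pointer and place their instance in subtree $i$. The first speaker privately draws the other $U_j$ from their conditional law given $(Z,U_i)$, or arbitrarily if that law is undefined. The other player draws the remaining pointers uniformly. They then run the protocol from its second message and delete the first symbol of its answer.

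The simulated inputs and first message are within total variation $\sqrt{b/n}$ of the true ones. The new protocol has $t-1$ messages, and its first speaker does not own the new root. After fixing the private randomness, the induction hypothesis completes the proof.
\end{proof}

\end{document}
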